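# Credible Bands from Mean-Field Spike-and-Slab Variational Bayes in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational Bayes gives intervals that are too short when predictors are correlated. We ask whether this also happens for the component functions of a high-dimensional additive model fitted by the group variational method of Lin, Ge and Liu (2023). Let $s$ be the number of active components and $d$ the number of basis functions per component. For detectable signals and bounded pairwise covariate densities, we show that pointwise intervals, simultaneous bands and $L^2$ balls have asymptotically exact coverage when $s\ll d$, $s\ll d/\log^2d$ and $s\ll\sqrt d$, respectively. The first and third thresholds are sharp, and the second is sharp up to its logarithmic factor. A single weak nuisance component can drive the coverage of intervals and bands to zero, although bands for derivatives stay valid. Splitting each basis into a coarse group and a fine group removes this failure. The same algorithm then gives uniformly valid bands of oracle width, with no debiasing step and no condition on signal strength.

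## 1 Introduction

A fitted additive model is usually reported as a collection of curves with error bands. When there are many candidate covariates, one expands each curve in a basis and selects groups of coefficients. Lin, Ge and Liu (2023) do this with a spike-and-slab prior and a variational Bayes (VB) approximation, called GVSSB, under which the groups are independent. Their theory gives contraction rates, as does that of Ray and Szabó (2022) and Komodromos et al. (2023). It does not say whether the error bands can be trusted.

The linear model suggests that they cannot. A mean-field approximation reproduces conditional variances instead of marginal ones, so its intervals undercover when predictors are correlated (Wang and Blei, 2019). Castillo et al. (2024) repair this for a prespecified low-dimensional target by changing the prior and the variational family. Selection causes a second difficulty, because small effects are dropped and bias the remaining ones (Leeb and Pötscher, 2005).

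Additive models have a feature that works in the other direction. With a fixed number of covariates, one component can be estimated as well as if the others were known (Mammen, Linton and Nielsen, 1999; Horowitz, Klemelä and Mammen, 2006). Wahl (2014) expressed this oracle property through angles and Hilbert–Schmidt norms, and we borrow that geometry. In high dimensions, confidence sets have been obtained by Lu, Kolar and Liu (2020), Gregory, Mammen and Wahl (2021) and Bach et al. (2020), and for derivatives by Guo and Zhang (2019). These methods add a debiasing or decorrelation step for each target. That step is justified by weak dependence, by sparsity of a projection onto the other covariates, or by a model for the design.

In this paper, we determine the coverage of the credible sets of GVSSB. To our knowledge, these are the first results giving exact coverage for mean-field bands in additive models with dependent covariates. There are three findings.

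1. For detectable signals, the loss caused by independence is confined to few directions. It invalidates intervals for linear trends. It leaves pointwise intervals, bands and balls intact up to explicit thresholds in $s$, and for Gaussian copulas these thresholds disappear.
2. A weak nuisance component leaks a smooth bias into the target. This bias destroys coverage for the curve but is negligible for its derivative.
3. If low and high frequencies are selected separately, the leakage is negligible for the curve as well.

Separate selection of linear and nonlinear parts is familiar as a modelling device (Scheipl, Fahrmeir and Kneib, 2012; He and Wand, 2022). Here the coarse part grows with $n$ and takes the place of debiasing. The only restrictions on dependence are an eigenvalue bound and smoothness of the bivariate densities. Debiased methods can tolerate larger $s$ when their structural assumptions hold.

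Section 2 describes the model and priors, and Section 3 defines the credible sets. Section 4 states the results, and Section 5 discusses their limits. Proofs and derivations are in the appendices.

## 2 The Model and a Class of Spike-and-Slab Priors

Let $\xi=(\xi_1,\dots,\xi_p)$ have uniform marginals on $[0,1]$. Write $p_{jk}$ for the density of $(\xi_j,\xi_k)$, when it exists. We observe $n$ independent copies of $(\xi,Y)$, where
$$Y=\sum_{j=1}^pf_j(\xi_j)+\sigma_\star\epsilon,\qquad \int_0^1f_j=0,\qquad\|f_j\|_2\le M.$$
The noise $\epsilon\sim N(0,1)$ is independent of $\xi$, and $\sigma_\star>0$ is fixed and unknown. The set $S_\star=\{j:f_j\ne0\}$ has at most $s$ elements, with $s\ge1$.

Let $V$ be the $d$-dimensional space of splines with integral zero, fixed order $\ell\ge4$ and simple equally spaced knots. Let $\phi(x)\in\mathbb R^d$ be an orthonormal basis and $P$ the $L^2$ projection onto $V$. We use the following standard facts (de Boor, 1976; DeVore and Lorentz, 1993). For $\nu\in\{0,1\}$, $\nu\le\kappa\le\ell$ and centered $f$,
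$$\|\phi^{(\nu)}(x)\|\asymp d^{\nu+1/2},\quad \|(Pf)^{(\nu)}\|_\infty\le C\|f^{(\nu)}\|_\infty,\quad \|(f-Pf)^{(\nu)}\|_\infty\le Cd^{\nu-\kappa}\|f\|_{C^\kappa},\tag{1}$$
and $\|\phi''(x)\|\le Cd^{5/2}$, uniformly in $x$.

We consider two ways of forming groups.

* The **unsplit fit**, used by Lin, Ge and Liu, has one group per covariate. We then set $d_0=d$.
* The **split fit** has two groups per covariate. The coarse group is an orthonormal basis of a spline space $V_0\subset V$ of the same type, with dimension $d_0\le d/2$. The fine group completes it to $\phi$.

Group $g$ has size $d_g$, basis vector $\phi_g$ and design matrix $X_g$. The prior is
$$\theta_g\overset{\rm ind}\sim(1-w)\delta_0+w\,h_g(\|\theta_g\|)\,d\theta_g,\qquad\sigma^2\sim\text{Inverse-Gamma}(\alpha_0,\beta_0),$$
where the slab is a scale mixture of centered isotropic normals. Let $\Gamma$ be the covariance matrix of the stacked vector $(\phi(\xi_j))_{j\le p}$.

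**Assumption 2.1.**

(a) *Design:* $\Gamma\succeq\lambda_0I$ for a constant $\lambda_0>0$.

(b) *Dimensions:* $n\le p\le e^{d_0}$ and $s^2d^2\log^3p=o(n)$.

(c) *Prior:* $w=p^{-A}$ for a constant $A\ge1$, and
$$|\log h_g(0)|\le\tfrac12d_g\log d_g+Cd_g,\qquad|(\log h_g)'(t)|\le Cd_g(1+t).$$

Part (a) permits strong and dense dependence. Part (c) holds for the Gaussian, multi-Laplacian and multivariate $t$ slabs with any fixed scale. All limits below are along arbitrary sequences of models satisfying the stated conditions with fixed constants. They are therefore uniform over such models.

## 3 Variational Methods and Credible Sets

### 3.1 The variational approximation

Under GVSSB, the groups are independent with laws $\gamma_gN(\mu_g,\Sigma_g)+(1-\gamma_g)\delta_0$. There are further factors for $\sigma^2$ and for the latent slab precisions. Put $m_g=\gamma_g\mu_g$ and $\rho_g^2=\|\mu_g\|^2+\operatorname{tr}\Sigma_g$. Appendix B shows that the variational problem is to minimize
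$$F=\frac n2\log\tau+\frac v{2\tau}+\psi(\tau)+\sum_g\{\gamma_gK_g+\mathrm{kl}(\gamma_g,w)\}\tag{2}$$
over $(\tau,\gamma,\mu,\Sigma)$. Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence, $\psi(\tau)=\alpha_0\log\tau+\beta_0/\tau$, and
$$v=\|Y-Xm\|^2+\sum_g\{\gamma_g(1-\gamma_g)\|X_g\mu_g\|^2+\gamma_g\operatorname{tr}(X_g^\top X_g\Sigma_g)\},$$
$$K_g=-\log h_g(\rho_g)-\tfrac12\log\det(2\pi e\Sigma_g)\ \ge0 .$$
The VB posterior is any global minimizer.

### 3.2 Credible sets

Inference on $f_j$ uses the Gaussian factor $Q_j=N(\mu_j,\Sigma_j)$. In the split fit, $Q_j$ is the product of the two Gaussian factors of covariate $j$. Thus $Q_j$ is the VB marginal conditional on inclusion, and the algorithm computes it for every covariate, selected or not. Put
$$\hat f_j(x)=\phi(x)^\top\mu_j,\qquad \hat s_j(x)^2=\phi(x)^\top\Sigma_j\phi(x).$$
We study three sets of credibility $1-\alpha$:

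* the **interval** $\hat f_j(x)\pm z_{1-\alpha/2}\hat s_j(x)$;
* the **band** $\{f:\sup_x|f(x)-\hat f_j(x)|/\hat s_j(x)\le\hat c\}$;
* the **ball** $\{f:\|f-\hat f_j\|_2\le\hat r\}$.

The numbers $\hat c$ and $\hat r$ are the exact quantiles under $Q_j$, with no inflation. Intervals and bands for $f_j'$ are defined by replacing $\phi$ with $\phi'$.

We will see that $\Sigma_j$ is asymptotically $\sigma_\star^2I/n$. These sets therefore have the widths of spline least squares with all other components known.

## 4 Theoretical Results

### 4.1 Detectable signals

Let $\Gamma_\star$ be the restriction of $\Gamma$ to $S_\star$, and let $W_j$ be the $j$th diagonal block of $\Gamma_\star^{-1}$. Then $I\preceq W_j\preceq I/\lambda_0$. With $u_x=\phi(x)/\|\phi(x)\|$, define
$$\omega_j(x)=u_x^\top(W_j-I)u_x,\qquad\omega_j=\sup_x\omega_j(x),\qquad t_j=\operatorname{tr}(W_j-I).$$
The approximation error is $b=\sum_k\|f_k-Pf_k\|_\infty$.

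**Theorem 4.1 (Coverage).** *Consider the unsplit fit under Assumption 2.1, and let $j\in S_\star$. Suppose that $\|Pf_k\|_2^2\ge C_0d\log n/n$ for all $k\in S_\star$, with $C_0$ a large enough constant. Suppose also that $nb^2(\omega_j+1/d)\log n\to0$. Then $\sum_k|\gamma_k-1\{k\in S_\star\}|\to0$ in probability, and the following hold.*

*(a) The interval covers $f_j(x)$ with probability*
$$2\Phi\big(z_{1-\alpha/2}/\sqrt{1+\omega_j(x)}\big)-1+o(1).$$

*(b) The coverage of the band tends to $1-\alpha$ if $\omega_j\log^2d\to0$. It tends to zero if $\inf_x\omega_j(x)$ is bounded away from zero.*

*(c) If also $nb^2=o(\sqrt d)$, the ball covers $f_j$ with probability*
$$\Phi\big(z_{1-\alpha}-t_j/\sqrt{2d}\big)+o(1).$$

**Theorem 4.2 (Thresholds).**

*(a) Under Assumption 2.1(a), if all $p_{jk}\le M$, then $\omega_j\le Cs/d$ and $t_j\le Cs$.*

*(b) There is $c>0$ such that, for each odd $s$ with $3\le s\le cd$, some design with $p_{jk}\le2$, $\lambda_0=2/3$ and $S_\star=\{1,\dots,s\}$ has $\inf_x\omega_1(x)\ge cs/d$ and $t_1\ge cs$.*

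*(c) Let $\xi$ have a Gaussian copula whose correlation matrix has smallest eigenvalue at least $\lambda_0$. Then Assumption 2.1(a) holds, and $\omega_j\le Cd^{-\lambda_0/2}$ and $t_j\le C$ for every $s$.*

Consider the class of designs with bounded pairwise densities, in the setting of Theorem 4.1. Intervals are valid throughout this class exactly when $s=o(d)$, and balls exactly when $s=o(\sqrt d)$. Bands are valid when $s=o(d/\log^2d)$ and can have vanishing coverage when $s\asymp d$.

**Remark 4.1.** The usual undercoverage is still present in the same fit. If $nb^2\to0$, the proof of Theorem 4.1(a) applies to any unit vector $u$ in place of $u_x$. Let $u$ represent the linear trend $\chi(x)=\sqrt3(2x-1)$. Then $u^\top W_ju\ge1/(1-\varrho^2)$, where $\varrho$ is the Spearman correlation of $\xi_j$ with any other active covariate. A fit can thus have an exact band for $f_j$ and an invalid interval for its linear trend.

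### 4.2 Signals of arbitrary strength

The signal condition cannot be removed from Theorem 4.1, even for polynomial densities and $s=2$.

**Theorem 4.3 (Failure).** *Let $s\ge2$ and let Assumption 2.1(b,c) hold. Use either the unsplit fit or a split fit with $d/(s-1)\le d_0\le d/\log n$. There is a model with linear components, $f_1=\chi$, $\lambda_0=11/16$ and bilinear densities $p_{jk}\le2$ in which the band for $f_1$ has coverage tending to zero. The same holds for the interval at each fixed $x\ne1/2$.*

The next theorem makes no assumption on signal strength, and it applies to null and non-null components alike.

**Theorem 4.4 (Uniform coverage).** *Let Assumption 2.1 hold. Suppose that $\|f_k\|_{C^\kappa}\le M$ for all $k$, where $1\le\kappa\le\ell$ and*
$$ns^2d^{-2\kappa}\log n=o(d).$$
*Suppose that $\|p_{kl}(\cdot,y)\|_{C^r}\le M$ for all $k\ne l$ and all $y$, where $0<r\le\ell$. Let $j\le p$ be arbitrary.*

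*(a) If $r\ge1$ and $s\log n=o(d)$, the intervals and the band for $f_j'$ from the unsplit fit have coverage tending to $1-\alpha$.*

*(b) If*
$$s^2d=o(d_0^{2r+1}),\qquad s^{1+1/(2r+1)}d_0\log^2n=o(d),\tag{3}$$
*the intervals and the band for $f_j$ from the split fit have coverage tending to $1-\alpha$.*

**Remark 4.2.** Let $p$ and $d$ be powers of $n$. Then (3) can be met whenever $s\le d^{a}$ for some $a<r/(r+2)$. This exponent approaches one as the smoothness and the spline order increase. Theorem 4.3 shows that it cannot exceed one.

**Remark 4.3.** For bounded $s$ and polynomial $p$, any Hölder exponent $r>0$ suffices in part (b). Taking $d\asymp(n\log^2n)^{1/(2\kappa+1)}$ gives a band whose width is the minimax rate $n^{-\kappa/(2\kappa+1)}$ up to logarithms.

The split works because conditional expectation nearly annihilates fine groups, so the target is biased mainly by errors in coarse groups. The variational problem for the coarse groups is itself a sparse regression with group size $d_0$. Its error is much smaller than the error of the whole fit.

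## 5 Conclusion

For curves in an additive model, the independence imposed by GVSSB is harmless over a wide and explicit range of sparsity. The more serious threat is the all-or-nothing selection of a large group, and a change of grouping removes it.

Our results are asymptotic and concern global minimizers with fixed hyper-parameters. They assume Gaussian noise, known covariate marginals and an undersmoothing choice of $d$. Two gaps remain: the factor $\log^2d$ in the threshold for bands, and the range $d^{r/(r+2)}\le s\le d$ for the split fit.

## Appendix A: Proofs

### A.1 Preliminary lemmas

Assumption 2.1(c) is stable under rescaling, so we take $\sigma_\star=1$. Put $L=d\log n$. For a set $T$ of groups, let $d_T=\sum_{g\in T}d_g$, let $H_T$ project onto the columns of $X_T$, and put $\mathrm{RSS}(T)=\|(I-H_T)Y\|^2$.

We work with a decomposition
$$Y=X\theta^\star+\eta,\qquad\eta=\epsilon+\boldsymbol\delta .$$
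Here $\theta^\star$ is deterministic, has bounded blocks, and is supported on a set $T_\star$ with $d_{T_\star}\le sd$. The vector $\boldsymbol\delta$ lists the sample values of a function $\delta(\xi)$ satisfying
$$nE\delta^2=o(L),\qquad\|\delta\|_\infty^2\log p=O(1),\qquad \max_g\frac{n\|E\phi_g\delta\|^2}{d_g\log n}\to0.\tag{4}$$
For groups with $d_g\ge d/2$, the third condition follows from the first. Except in the proof of Theorem 4.3, we take $\theta_k^\star=\int\phi f_k$ and $\delta=\sum_k(f_k-Pf_k)(\xi_k)$. We write $\Delta=m-\theta^\star$.

**Lemma A.1.** *With probability tending to one, uniformly in $g,g',T$:*

*(i) $\|X_g^\top X_{g'}/n-\Gamma_{gg'}\|\le C\sqrt{(d_g\vee d_{g'})\log p/n}$;*

*(ii) $\|H_T\epsilon\|^2\le Cd_T$ and $\|(H_{T\cup T_\star}-H_{T_\star})\epsilon\|^2\le Cd_{T\setminus T_\star}$;*

*(iii) $\frac k2\log(e\,\mathrm{RSS}(T)/k)\ge-3d_T$ whenever $T\neq\emptyset$ and $k=n-d_T\ge1$;*

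*(iv) $\|\boldsymbol\delta\|^2=o(L)$, $\|X_g^\top\eta\|^2=o(nd_g\log n)$ and $\|\eta\|^2/n=1+o(1)$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Take independent centered $k_1\times k_2$ matrices $A_i$ with norms at most $B$, and suppose that $\|\sum EA_iA_i^\top\|$ and $\|\sum EA_i^\top A_i\|$ are at most $B'$. Then
$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le(k_1+k_2)\exp\{-t^2/(2B'+2Bt/3)\}.$$
For $\phi_g\phi_{g'}^\top-\Gamma_{gg'}$ we may take $B=C(d_g\vee d_{g'})$ and $B'=nB$. A union bound gives (i).

For (ii) and (iii), condition on the design. Use $\Pr(\chi_k^2>Ck)\le e^{-3k}$ and $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$, noting that $\mathrm{RSS}(T)$ stochastically dominates $\chi^2_{n-d_T}$. The union bound is
$$\sum_{T\ne\emptyset}e^{-3d_T}\le(1+p^{-3})^{2p}-1\to0.$$

For (iv), Markov's inequality bounds $\|\boldsymbol\delta\|^2$. The bounded differences inequality gives $\|X_g^\top\boldsymbol\delta-nE\phi_g\delta\|^2\le Cnd_g\|\delta\|_\infty^2\log p$ for all $g$. Combine this with (4), (i) and (ii). Finally, $\|\eta\|^2=n+O_P(\sqrt n+L)$. ∎

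From now on we work on this event. In particular, $nI/2\preceq X_g^\top X_g\preceq2nI$.

**Lemma A.2.** *A minimizer of (2) exists. Every minimizer satisfies $\sum_g\gamma_gd_g\le Csd$ and $|n\tau-\|\eta\|^2|\le CsL$.*

*Proof.* Call $\gamma_g=1\{g\in T_\star\}$, $\mu_g=\theta_g^\star$, $\Sigma_g=I/n$ the *trial values*. They have $K_g\le Cd_g\log n$. With $\tau=\|\eta\|^2/n$ they give
$$F\le F_0+CsL,\qquad F_0=\tfrac n2\{1+\log(\|\eta\|^2/n)\}.$$
Consider any point satisfying this bound, with $\tau$ at its optimal value $(v+2\beta_0)/(n+2\alpha_0)$. Since $F\ge(n/2+\alpha_0)(1+\log\tau)$, we get $n\tau\le\|\eta\|^2+CsL$ and hence $\tau\le2$.

Let the random set $T$ contain each $g$ independently with probability $\gamma_g$. Then $F=\psi(\tau)+EJ(T)+\sum_g\mathrm{kl}(\gamma_g,w)$, where
$$J(T)=\frac n2\log\tau+\frac{\|Y-X_T\mu_T\|^2}{2\tau}+\sum_{g\in T}\Big\{\frac{\operatorname{tr}(X_g^\top X_g\Sigma_g)}{2\tau}+K_g\Big\}.$$
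Put $\Lambda_g=\frac12\log\det\{X_g^\top X_g/(2\pi\tau)\}$. Use the monotonicity of $h_g$, minimize over $\Sigma_g$, and recall that $d_g\le\sqrt n$. This gives
$$\frac{\operatorname{tr}(X_g^\top X_g\Sigma_g)}{2\tau}+K_g\ \ge\ \Lambda_g-\log h_g(\|\mu_g\|)\ \ge\ \frac{d_g}5\log n-\frac{d_g}2\log\tau.\tag{5}$$
Hence
$$J(T)\ge\frac{n-d_T}2\log\tau+\frac{\mathrm{RSS}(T)}{2\tau}+\frac{d_T}5\log n.$$
Lemma A.1 also gives
$$\mathrm{RSS}(T)\ge\|\eta\|^2-\|H_{T\cup T_\star}\eta\|^2\ge\|\eta\|^2-C(d_T+sL).\tag{6}$$

Suppose $d_T\le cn$ for a small constant $c$. Then (6) shows that $\frac n2\log\tau+\mathrm{RSS}(T)/(2\tau)\ge F_0-C(d_T+sL)$.

Suppose instead $d_T>cn$. Then $F_0\le d_T/c$, and $\frac{n-d_T}2\log\tau+\mathrm{RSS}(T)/(2\tau)\ge-3d_T$. The last bound follows from Lemma A.1(iii) if $d_T<n$, and from $\tau\le2$ otherwise.

In both cases,
$$J(T)\ge F_0-CsL+\tfrac16d_T\log n.\tag{7}$$
Since $\psi$ is bounded below, taking expectations gives $\sum_g\gamma_gd_g\le Csd$. Then $v\ge E\,\mathrm{RSS}(T)$ and (6) give the lower bound on $\tau$.

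For existence, take a minimizing sequence along which $\tau$ and $\gamma$ converge. If $\gamma_g\to0$, boundedness of $v$ forces $m_g\to0$, and the other nonnegative terms involving $(\mu_g,\Sigma_g)$ can be dropped. Otherwise, boundedness of $v$ and $K_g$ confines $(\mu_g,\Sigma_g)$ to a compact set with $\Sigma_g$ nonsingular. ∎

The next lemma applies to any subcollection of groups. This is what allows a sharper bound for the coarse groups.

**Lemma A.3.** *Let $\mathcal A$ be a set of groups with $d_{T_\star\cap\mathcal A}\le N$, where $1\le N\le sd$. Put $\eta_{\mathcal A}=\eta-\sum_{g\notin\mathcal A}X_g\Delta_g$. If $\|X_g^\top\eta_{\mathcal A}\|^2=o(nd_g\log n)$ uniformly over $g\in\mathcal A$, then*
$$\|\Delta_{\mathcal A}\|^2+\Delta_{\mathcal A}^\top\Gamma\Delta_{\mathcal A}\le\frac{CN\log n}n,\qquad\sum_{g\in\mathcal A}\sqrt{d_g}\|\Delta_g\|\le CN\sqrt{\frac{\log n}n}.$$

*Proof.* All sums are over $\mathcal A$. Set
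$$D=N+\sum\gamma_gd_g,\qquad Q=\|\Delta_{\mathcal A}\|^2+\sum\gamma_g(1-\gamma_g)\|\mu_g\|^2,\qquad B=\sum\sqrt{d_g}\|\Delta_g\|.$$
A group outside $T_\star$ contributes $\gamma_g\|\mu_g\|^2$ to $Q$. Hence $B^2\le DQ$ by Cauchy–Schwarz. Lemma A.2 gives $D=o(\sqrt n)$. Since $\log p\le d_g$ for every $g$, Lemma A.1(i) yields
$$\big|\|X\Delta_{\mathcal A}\|^2/n-\Delta_{\mathcal A}^\top\Gamma\Delta_{\mathcal A}\big|\le CB^2/\sqrt n=o(Q).$$
Replace the parameters in $\mathcal A$ by their trial values, keeping $\tau$ and the other groups fixed. This cannot decrease $F$. Expanding $\|\eta_{\mathcal A}-X\Delta_{\mathcal A}\|^2$ and using (5) and $\Gamma\succeq\lambda_0I$, we obtain
$$cn(Q+\Delta_{\mathcal A}^\top\Gamma\Delta_{\mathcal A})+cD\log n\le CN\log n+o(\sqrt{n\log n})\,B.$$
The last term is $o(nQ+D\log n)$ and can be absorbed on the left. This gives the first claim and $D\le CN$. The second claim follows from $B^2\le DQ$. ∎

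The hypothesis always holds when $\mathcal A$ contains all groups. For the unsplit fit, this gives
$$\sum_g\|\Delta_g\|\le Cs\sqrt{L/n}.\tag{8}$$

Define the *leakage* into covariate $j$ by
$$\zeta_j(x)=\sum_{k\ne j}E\big[f_k(\xi_k)-\phi(\xi_k)^\top m_k\mid\xi_j=x\big],$$
where $m$ is held fixed in the expectation.

**Lemma A.4.** *We have $\max_g\|\mu_g\|\le C$ and $\|n\Sigma_j-I\|=o_P(d^{-1/2}/\log p)$. If (8) holds, there is $Z\sim N(0,I_d)$ such that, in Euclidean norm,*
$$\mu_j=\int\phi\,(f_j+\zeta_j)+n^{-1/2}Z+o_P\big((n\log p)^{-1/2}\big).\tag{9}$$

*Proof.* The function $\mathrm{kl}(\cdot,w)$ has slope $-\infty$ at zero, so every $\gamma_g$ is positive. Let $a_g=-(\log h_g)'(\rho_g)/\rho_g\ge0$. Stationarity gives
$$\Sigma_g=\tau(X_g^\top X_g+\tau a_gI)^{-1},\qquad(X_g^\top X_g+\tau a_gI)\mu_g=X_g^\top\Big(Y-\sum_{g'\ne g}X_{g'}m_{g'}\Big).\tag{10}$$
The solution with $a_g=0$ is $\bar\mu_g=m_g+(X_g^\top X_g)^{-1}X_g^\top(Y-Xm)$. It is bounded by Lemmas A.2 and A.3. Since $\|\mu_g\|\le\|\bar\mu_g\|$ and $\operatorname{tr}\Sigma_g\le4d/n$, we have $\rho_g\le C$. Therefore
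$$a_g\rho_g\le Cd_g,\qquad\|\mu_g-\bar\mu_g\|\le Cd/n.\tag{11}$$
Also $\rho_g^2\ge\operatorname{tr}\Sigma_g\ge cd_g/(n+a_g)$, so $a_g\le C\sqrt{nd}$. It follows that $\|n\Sigma_g-I\|=O_P(\sqrt{d\log p/n}+sL/n)$, which is of the stated order.

For a group $g$ of covariate $j$, write $\hat\Gamma=X^\top X/n$ and
$$\bar\mu_g-\theta_g^\star=\hat\Gamma_{gg}^{-1}\Big\{X_g^\top\epsilon/n+X_g^\top\boldsymbol\delta/n-\sum_{g'\ne g}\hat\Gamma_{gg'}\Delta_{g'}\Big\}.$$
Replace $\hat\Gamma$ by $\Gamma$, replace $X_g^\top\boldsymbol\delta/n$ by its mean, and replace $X_j^\top\epsilon/\sqrt n$ by $Z=(X_j^\top X_j)^{-1/2}X_j^\top\epsilon$. By (4), (8) and Lemma A.1(i), the total error is
$$O_P\big(\sqrt{d\log p/n}\cdot s\sqrt{L/n}\big)=o_P\big((n\log p)^{-1/2}\big).$$
Distinct groups of the same covariate have $\Gamma_{gg'}=0$. The remaining terms give (9). ∎

**Lemma A.5.** *Let $u_{\nu,x}=\phi^{(\nu)}(x)/\|\phi^{(\nu)}(x)\|$ for $\nu\in\{0,1\}$, and let $Z\sim N(0,I_d)$.*

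*(a) The intervals and band for $f_j^{(\nu)}$ have coverage tending to $1-\alpha$ if*
$$\sup_x\Big|\frac{\sqrt n\,(\hat f_j-f_j)^{(\nu)}(x)}{\|\phi^{(\nu)}(x)\|}-u_{\nu,x}^\top Z\Big|=o_P\big((\log d)^{-1/2}\big).$$

*(b) The band for $f_j$ has $\hat c\le\sqrt{2\log d}+o_P(1)$.*

*(c) If $I\preceq W\preceq CI$ and $u_x^\top Wu_x\ge a$ on a fixed interval, then the supremum of $u_x^\top W^{1/2}Z$ on that interval is at least $\sqrt{2a\log d}-o_P(1)$.*

*Proof.* (a) Let $Z_\nu^*=\sup_x|u_{\nu,x}^\top Z|$, with distribution function $G_\nu$. The map $x\mapsto u_{\nu,x}$ is $Cd$-Lipschitz, so a grid of mesh $d^{-3}$ gives $EZ_\nu^*\le C\sqrt{\log d}$. Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014), for centered Gaussian processes with unit variance, states that
$$\sup_t\Pr(|Z_\nu^*-t|\le h)\le4h(EZ_\nu^*+1).$$
Thus $G_\nu$ is $C\sqrt{\log d}$-Lipschitz.

By Lemma A.4, the studentized supremum under $Q_j$ differs from a copy of $Z_\nu^*$ by $o_P(1/\log p)$. Hence $G_\nu(\hat c)\to1-\alpha$ in probability. The coverage event is then $G_\nu(Z_\nu^*)\le1-\alpha+o_P(1)$, and $G_\nu(Z_\nu^*)$ is uniform. The statement for intervals is immediate.

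(b) On a regular grid of $\lceil d\log d\rceil$ points, the maximum of $|u_x^\top Z|$ is at most $\sqrt{2\log d}+o_P(1)$. The derivative of $u_x^\top Z$ is bounded by $Cd(Z_0^*+Z_1^*)$, so the discretization error is $o_P(1)$. Now use $G_0(\hat c)\to1-\alpha$.

(c) For each $x$, orthonormality gives $\int(u_x^\top Wu_y)^2dy\le C/d$. The points whose correlation with $x$ exceeds $1/\log d$ therefore have measure at most $C\log^2d/d$. Greedy selection gives at least $cd/\log^2d$ points with pairwise correlations at most $1/\log d$. By Slepian's comparison with equicorrelated variables, their standardized maximum is at least $\sqrt{2\log d}-o_P(1)$. ∎

**Lemma A.6.** *In the unsplit fit, suppose $n\|\theta_k^\star\|^2\ge C_0L$ for all $k\in T_\star$, with $C_0$ large. Let $\hat\theta$ be least squares on $T_\star$. With probability tending to one,*
$$\sum_k|\gamma_k-1\{k\in T_\star\}|\le e^{-cL},\qquad\|\mu_{T_\star}-\hat\theta\|\le C\sqrt s\,d/n.$$

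*Proof.* By Lemma A.1(i), every Gram matrix of $O(s)$ groups is at least $n\lambda_0I/2$. Given the design, the noise part of each $\hat\theta_k$ is therefore Gaussian with covariance at most $CI/n$. A union bound gives $n\|\hat\theta_k-\theta_k^\star\|^2\le Cd+o(L)$ for all $k\in T_\star$. Thus $\|\hat\theta_k\|\le C$ and $n\|\hat\theta_k\|^2\ge C_0L/2$.

Fix $\tau$ at its optimal value, and let $J_\star$ be the infimum of $J(T_\star)$ over $(\mu,\Sigma)$. The trial values and Lemma A.2 give $J_\star\le F_0+CsL$. Taking instead $\mu=\hat\theta$ and $\Sigma_k=\tau(X_k^\top X_k)^{-1}$ gives
$$J_\star\le\frac n2\log\tau+\frac{\mathrm{RSS}(T_\star)}{2\tau}+\sum_{k\in T_\star}\{\Lambda_k-\log h_k(\|\hat\theta_k\|)\}+Csd\sqrt{d/n}.\tag{12}$$
The last term is $o(d)$. We claim that, for all $T$,
$$J(T)\ge J_\star+c_1L\,|T\triangle T_\star|.\tag{13}$$

This is trivial for $T=T_\star$. It follows from (7) when $|T|\ge C_1s$ for a large constant $C_1$. For any other $T$, pad with zeros and put $\Delta'=\mu_T-\hat\theta$. Then
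$$\begin{aligned}\|Y-X_T\mu_T\|^2-\mathrm{RSS}(T_\star)&\ge\tfrac12\|X\Delta'\|^2-2\|(H_{T\cup T_\star}-H_{T_\star})\eta\|^2\\&\ge\tfrac14\lambda_0n\|\Delta'\|^2-Cd|T\setminus T_\star|-o(L).\end{aligned}$$
Now compare the group terms of $J(T)$ with (12), using (5). Each added group costs at least $L/6$. Each omitted group saves at most $CL$. The retained groups save at most $Cd\sqrt s\|\Delta'\|\le\lambda_0n\|\Delta'\|^2/32+o(1)$ in total. Finally, $n\|\Delta'\|^2\ge C_0L|T_\star\setminus T|/2$. Since $\tau\le2$, (13) follows for large $C_0$.

Let $\pi$ be the prior on sets. Optimality gives $F\le\psi(\tau)+J_\star-\log\pi(T_\star)$. The Gibbs variational inequality and $\pi(T)\le\pi(T_\star)w^{-|T\triangle T_\star|}$ give
$$\sum_k\mathrm{kl}(\gamma_k,w)+\tfrac12c_1L\,E|T\triangle T_\star|\ge-\log\pi(T_\star)-pw^{-1}e^{-c_1L/2}.$$
Together with (13) and $\log p=o(L)$, this proves $E|T\triangle T_\star|\le e^{-cL}$, which is the first claim.

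Since $L\ge\log^2n$ and the $\mu_k$ are bounded, (10) and (11) now give $\|X_k^\top(Y-X_{T_\star}\mu_{T_\star})\|\le Cd$ for $k\in T_\star$. Inverting the Gram matrix proves the second claim. ∎

### A.2 Proof of Theorem 4.1

Condition (4) holds, so Lemma A.6 gives selection consistency. Let $\Psi$ stack the basis vectors of the active covariates, and put $\beta=\sqrt n(\Gamma_\star^{-1}E\Psi\delta)_j$. We have
$$\|\hat\Gamma_\star-\Gamma_\star\|\le Cs\sqrt{d\log p/n},\qquad\|X_{S_\star}^\top\boldsymbol\delta/\sqrt n-\sqrt nE\Psi\delta\|=O_P(\sqrt{sd}\,b).$$
Conditional normality of least squares, Lemma A.6 and $nb^2\le d$ therefore give
$$\sqrt n(\mu_j-\theta_j^\star)=W_j^{1/2}Z+\beta+o_P(1/\log p),\qquad\|\beta\|^2\le nb^2/\lambda_0.\tag{14}$$

Let $k_x=\phi(\cdot)^\top u_x$. By (1) and duality,
$$\|k_x\|_2=1,\qquad\|k_x\|_1\le Cd^{-1/2}.\tag{15}$$
Let $\bar u_x$ have $u_x$ in block $j$ and zeros elsewhere, and put $\tilde k_x=\Psi^\top\Gamma_\star^{-1}\bar u_x$. Then $E\tilde k_x^2=1+\omega_j(x)$ and $E[\tilde k_xk_x(\xi_j)]=1$. Thus $E(\tilde k_x-k_x(\xi_j))^2=\omega_j(x)$, and
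$$|u_x^\top\beta|=\sqrt n\,|E\tilde k_x\delta|\le\sqrt n\,b\,(Cd^{-1/2}+\omega_j^{1/2})=o\big((\log n)^{-1/2}\big).$$
The standardized approximation error of $f_j$ obeys the same bound. Hence, uniformly in $x$,
$$\sqrt n(\hat f_j-f_j)(x)/\|\phi(x)\|=u_x^\top W_j^{1/2}Z+o_P\big((\log n)^{-1/2}\big).$$
With Lemma A.4, this proves (a).

For (b), enlarge the probability space and write $W_j^{1/2}Z=Z'+U$, where $Z'\sim N(0,I)$ and $U\sim N(0,W_j-I)$. A grid of mesh $d^{-3}$ gives
$$E\sup_x|u_x^\top U|\le C\sqrt{\omega_j\log d}+C/d.$$
The first claim follows from Lemma A.5(a). The second follows from Lemma A.5(b,c).

For (c), (14) gives $n\|\hat f_j-f_j\|_2^2=Z^\top W_jZ+o_P(\sqrt d)$. Lemma A.4 gives $n\hat r^2=d+z_{1-\alpha}\sqrt{2d}+o_P(\sqrt d)$. The quadratic form has mean $d+t_j$, variance $2d+O(t_j)$ and bounded eigenvalues. Along subsequences with $t_j=O(\sqrt d)$, the central limit theorem proves the formula. Along subsequences with $t_j/\sqrt d\to\infty$, both sides tend to zero. ∎

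### A.3 Proof of Theorem 4.2

By block inversion, $W_j=(I-R_j)^{-1}$. Here $u^\top R_ju$ is the squared norm of the projection of $\phi(\xi_j)^\top u$ onto the span of the other active groups. Hence $R_j\preceq W_j-I\preceq R_j/\lambda_0$.

(a) We have $R_j\preceq\lambda_0^{-1}\sum_{k\in S_\star\setminus\{j\}}\Gamma_{jk}\Gamma_{kj}$. By (15),
$$\|\Gamma_{kj}u_x\|\le\|E[k_x(\xi_j)\mid\xi_k]\|_2\le M\|k_x\|_1\le Cd^{-1/2}.$$
Bessel's inequality gives $\|\Gamma_{kj}\|_F\le\|p_{jk}\|_2\le M$. Summing over $k$ proves both bounds.

(b) Let $e_2,\dots,e_s$ list the functions $\sqrt2\cos2\pi lx$ and $\sqrt2\sin2\pi lx$ for $1\le l\le(s-1)/2$. Given $\xi_1$, draw $\xi_2,\dots,\xi_s$ independently with densities $1+e_k(\xi_1)\chi(\cdot)/3$. Let all other covariates be independent.

The marginals are uniform. By orthogonality of the $e_k$, the variables $\xi_2,\dots,\xi_s$ are pairwise independent. Thus
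$$R_1=\frac19\sum_{k=2}^s\Big(\int\phi e_k\Big)\Big(\int\phi e_k\Big)^\top\preceq\frac19I,\qquad\Gamma\succeq\frac23I.$$
By (1), $\|Pe_k-e_k\|_\infty\le Cs/d\le1/2$. Since $\sum_ke_k(x)^2=s-1$, we get $\sum_k(Pe_k)(x)^2\ge(s-1)/4$ for every $x$. Dividing by $9\|\phi(x)\|^2$ bounds $\omega_1(x)$ from below, and integrating bounds $t_1$.

(c) Expand each component in Hermite polynomials on the Gaussian scale. Different degrees are uncorrelated. The covariance at degree $l$ is the $l$th Hadamard power of the correlation matrix, whose smallest eigenvalue is at least $\lambda_0$ by Schur's product theorem. This gives Assumption 2.1(a), as in Guo and Zhang (2022).

Conditional expectation of a function of $\xi_j$ given all other covariates is a Mehler operator with parameter $\varrho$, where $\varrho^2\le1-\lambda_0$. On centered functions its singular values are $\varrho^l$, $l\ge1$. Hence $\operatorname{tr}R_j\le\sum_{l\ge1}\varrho^{2l}\le1/\lambda_0$.

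By Nelson (1973), this operator is a contraction from $L^{1+\varrho^2}$ to $L^2$. Interpolating in (15),
$$u_x^\top R_ju_x\le\|k_x\|_{1+\varrho^2}^2\le Cd^{-(1-\varrho^2)/(1+\varrho^2)}\le Cd^{-\lambda_0/2}.\qquad∎$$

### A.4 Proof of Theorem 4.3

Given $\xi_1$, draw $\xi_2,\dots,\xi_s$ independently with density $1+\chi(\xi_1)\chi(\cdot)/(4\sqrt{s-1})$. Let all other covariates be independent. For distinct $k,l\in\{2,\dots,s\}$,
$$p_{kl}(x,y)=1+\chi(x)\chi(y)/\{16(s-1)\}.$$
Hence $\|\Gamma-I\|\le1/4+1/16$. Take $f_1=\chi$ and
$$f_k=t\chi/\sqrt{s-1}\quad(2\le k\le s),\qquad t^2=d\sqrt{\log n}/n.$$
Then $E[\sum_{k\ge2}f_k(\xi_k)\mid\xi_1]=t\chi(\xi_1)/4$.

Let $\theta^\star$ represent $(1+t/4)\chi(\xi_1)$, which lies in a single group of size $d_0$. Put $\delta=\sum_{k\ge2}f_k(\xi_k)-t\chi(\xi_1)/4$. Direct calculation gives
$$E\delta^2\le2t^2,\qquad\|\delta\|_\infty\le C\sqrt s\,t,\qquad\max_k\|E[\delta\mid\xi_k]\|_2\le Ct/\sqrt{s-1}.$$
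Since $(s-1)d_0\ge d$, condition (4) holds.

In the unsplit fit, Lemma A.6 gives $\sum_{k\ne1}\|m_k\|=o_P(t)$. In the split fit, Lemma A.3 with all groups and $N=d_0$ gives $\sum_g\|\Delta_g\|\le C\sqrt{d_0\log n/n}=o(t)$. In both cases (8) holds and $\|\zeta_1-t\chi/4\|_\infty=o_P(t)$.

By (9) and (1), the standardized error at $x$ is
$$u_x^\top Z+\frac{\sqrt n\,t\,\chi(x)}{4\|\phi(x)\|}+o_P\big((\log n)^{1/4}\big),$$
uniformly in $x$. The middle term has order $(\log n)^{1/4}$ at each fixed $x\ne1/2$, so the intervals fail. For the band, apply Lemma A.5(b,c) on $[3/4,1]$ with $W=I$. ∎

### A.5 Proof of Theorem 4.4

By (1), $b\le Csd^{-\kappa}$, so $nb^2\log n=o(d)$. The standardized approximation errors of $f_j$ and $f_j'$ are both $o((\log n)^{-1/2})$. By Lemmas A.4 and A.5(a), it suffices to verify (4), (8) and
$$n\|(P\zeta_j)^{(\nu)}\|_\infty^2\log n=o(d^{2\nu+1}).\tag{16}$$

(a) Conditions (4) and (8) are immediate for the unsplit fit. The densities are Lipschitz in their first argument, so
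$$\|(P\zeta_j)'\|_\infty\le C\|\zeta_j'\|_\infty\le C\Big(b+\sum_k\|\Delta_k\|\Big)\le Cs\sqrt{L/n}.$$
This gives (16) with $\nu=1$ when $s\log n=o(d)$.

(b) Let $f$ be orthogonal to $V_0$ and to the constants. Approximating $p_{kl}(x,\cdot)$ in that space and using (1), we get
$$\|E[f(\xi_l)\mid\xi_k=\cdot\,]\|_\infty\le Cd_0^{-r}\|f\|_2,\qquad k\ne l.\tag{17}$$
For a coarse group, this gives $n\|E\phi_g\delta\|^2\le Cnb^2d_0^{-2r}=o(d_0)$. Hence (4) holds. Write $\Delta_k^0$ and $\Delta_k^1$ for the coarse and fine parts of $\Delta_k$.

*Step 1: the fine groups.* Lemma A.3 with all groups and $N=sd$ gives $\sum_k\|\Delta_k^1\|\le Cs\sqrt{L/n}$.

*Step 2: the coarse groups.* Let $\mathcal A$ be the set of coarse groups. For $g\in\mathcal A$, Lemma A.1(i), (17) and the first condition in (3) give
$$n^{-1/2}\|X_g^\top(\eta_{\mathcal A}-\eta)\|\le C\big(d_0^{-r}+\sqrt{d\log p/n}\big)s\sqrt L=o\big(\sqrt{d_0\log n}\big).$$
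Lemma A.3 therefore applies again, now with $N=sd_0$. With $\varepsilon_0^2=sd_0\log n/n$, it yields
$$\|\Delta^0\|^2+(\Delta^0)^\top\Gamma\Delta^0\le C\varepsilon_0^2,\qquad\sum_k\|\Delta_k^0\|\le C\sqrt s\,\varepsilon_0.\tag{18}$$
Together with Step 1, this proves (8).

*Step 3: the leakage.* Write $\zeta_j=\zeta^0+\zeta^1$, where $\zeta^0$ is the contribution of the coarse errors. By (17), Step 1 and (3),
$$\|\zeta^1\|_\infty\le Cd_0^{-r}\big(b+s\sqrt{L/n}\big)=o(\varepsilon_0).$$
Conditional expectation is an $L^2$ contraction, so (18) gives $\|\zeta^0\|_2\le C\varepsilon_0$. Smoothness of the densities and (18) give $\|\zeta^0\|_{C^r}\le C\sqrt s\,\varepsilon_0$. Apply (1) to the centered function $\zeta^0$, using a spline space of dimension $d'\asymp s^{1/(2r+1)}$:
$$\|\zeta^0\|_\infty\le C\big(\sqrt{d'}\,\|\zeta^0\|_2+(d')^{-r}\|\zeta^0\|_{C^r}\big)\le Cs^{1/(4r+2)}\varepsilon_0.$$
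Hence $n\|P\zeta_j\|_\infty^2\le Cs^{1+1/(2r+1)}d_0\log n$. The second condition in (3) gives (16) with $\nu=0$. ∎

## Appendix B: Methodological Details

We derive (2). Write the slab as $\int N(\theta_g;0,a^{-1}I)\,\tilde h_g(da)$. Given inclusion, the parameter-expanded family of Lin, Ge and Liu makes $\theta_g\sim N(\mu_g,\Sigma_g)$ independent of the precision $a$. Under this law,
$$E\log N(\theta_g;0,a^{-1}I)=\frac{d_g}2\log\frac a{2\pi}-\frac{a\rho_g^2}2.$$
The optimal factor for $a$ is therefore proportional to $a^{d_g/2}e^{-a\rho_g^2/2}\tilde h_g(da)$, which is their update. Since
$$\int(a/2\pi)^{d_g/2}e^{-a\rho_g^2/2}\,\tilde h_g(da)=h_g(\rho_g),$$
the resulting divergence from the joint slab prior equals $K_g$. In particular, $K_g\ge0$.

The optimal factor for $\sigma^2$ is Inverse-Gamma$(\alpha_0+n/2,\beta_0+v/2)$. It contributes $(\alpha_0+n/2)\log(\beta_0+v/2)$ to the negative evidence lower bound, up to a constant. Up to another constant, this is the minimum over $\tau$ of the first three terms of (2).
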